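\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Minimax Lag-Windows and Higher-Order Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berg's generalized Gabr-Rao kernel is optimal among nonnegative symmetric kernels with given second moments. Here the comparison is extended to all estimators of the $k^{\text{th}}$-order spectrum, for every $k\ge3$. At any fixed frequency, under a second-order smoothness condition, the kernel is shown to give the asymptotically shortest equal-tailed confidence interval of fixed length. For integrated squared error, the exact asymptotic minimax risk is found on Sobolev classes of every positive order. It is attained by a compactly supported lag-window, which at order two beats the Gabr-Rao kernel by an explicit factor. The lower bounds rest on non-Gaussian series with one free parameter for each free orbit of the symmetric group on the lags.
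\end{abstract}

\section{Introduction}

Lag-window estimates of higher-order spectra have a long history; cf. \cite{Alekseev,BP,BR,RG,Zhurbenko}. The bispectral window known as optimal is due to Subba Rao and Gabr \cite{RG}. Berg \cite{Berg} extended it to every order $k$ by means of a representation of the symmetric group $S_k$. His Theorem 3 says that its kernel has the least $L_2$ norm among nonnegative kernels with the symmetries of the spectrum and the same second moments. That comparison leaves out signed kernels and all estimators that are not smoothed periodograms. Berg and Politis \cite{BP} obtained faster rates for smoother spectra with flat-top windows, but their results are upper bounds and do not identify a best estimator.

In this paper the competitor may be any function of the observations $X_1,\ldots,X_N$, and two problems are solved with exact constants. Theorem~\ref{thm:point} concerns a single frequency at which the spectrum has a quadratically bounded Taylor remainder. There, no estimator gives an asymptotically shorter equal-tailed interval than the generalized Gabr-Rao kernel. Berg's theorem is recovered by restricting the competitors to his kernels. Theorem~\ref{thm:global} concerns integrated squared error under Sobolev smoothness of any order $s>0$. It determines the minimax risk and a lag-window that attains it. For $s=2$, the Gabr-Rao kernel needs $4/3$ times as many observations as this window when $k=3$, and the factor grows faster than exponentially in $k$.

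For $k=2$, lower bounds can be obtained within Gaussian series; see Samarov \cite{Samarov} for rates, and Efroimovich and Pinsker \cite{EP} and Golubev \cite{Golubev} for constants. This route is closed for $k\ge3$, where Gaussian spectra vanish, and we know of no earlier sharp lower bound. Tang, Zhang, Han and Wu \cite{Tang} recently found minimax rates for bandable cumulant tensors, but for independent copies of a vector, in tensor spectral norm, and up to constants. In cosmology, Heavens \cite{Heavens} argued by a near-Gaussian approximation that cubic statistics lose no information about the bispectrum.

The statistical outline follows known models. The link between Epanechnikov-type kernels and Taylor classes is due to Sacks and Ylvisaker \cite{SY}, and the use of a hardest pair of alternatives for confidence intervals follows Donoho \cite{Donoho} and Armstrong and Koles\'ar \cite{AK}. The shapes of the window and the prior in Theorem~\ref{thm:global} are Pinsker's \cite{Pinsker}. For densities, Cline \cite{Cline} showed that the Epanechnikov kernel is inadmissible under integrated error. The new step here is to realize the least favorable spectra by stationary series whose likelihoods can be controlled with no loss in the constant.

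Section 2 fixes notation. The series are introduced for $k=3$ in Section 3 and analyzed for general $k$ in Section 4. Section 5 gives uniform variance bounds for lag-window estimates. The two theorems are proved in Sections 6 and 7, and Section 8 specializes them to the bispectrum.

\section{Stationarity and Spectra}

Throughout, $k\ge3$ and $d=k-1$. Let $\bT=\bR/2\pi\bZ$, and let $H_r$ be the subgroup of $\bT^r$ on which the coordinates sum to zero. Integrals over tori use the uniform probability measure, and integrals over $\bR^d$ use Lebesgue measure. A real, strictly stationary series with finite moments has $r^{\text{th}}$-order spectrum $f_r$ if
\[
\cum(X_{u_1},\ldots,X_{u_r})=\int_{H_r}e^{iu\cdot\omega}f_r(\omega).
\]
This is $(2\pi)^{r-1}$ times the spectrum in \cite{Berg}.

Fix a continuous, even function $g>0$ on $\bT$ and finite constants $M_r$ with $M_r\ge c_0^r(kr)!$ for some $c_0>0$. Let $\cP$ be the class of laws of series that have spectra of all orders, with
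\[
f_2\le g,\qquad |f_r|\le M_r\quad(r\ge3).
\]
Every series with summable cumulants of all orders lies in such a class.

A lag $t=(t_1,\ldots,t_d)$ is completed by $t_0=0$ and regarded as a $k$-tuple modulo a common shift. A frequency $\omega=(\omega_1,\ldots,\omega_d)$ is completed by $\omega_0=-\omega_1-\cdots-\omega_d$, which identifies $\bT^d$ with $H_k$. The object to be estimated is $f=f_k$, with Fourier coefficients $C(t)=\cum(X_{t_0},\ldots,X_{t_d})$. The group $S_k$ acts on lags and on frequencies by permuting the $k$ entries, which gives the two sets of symmetries in \cite{Berg}. These actions preserve $t\cdot\omega$ and the quadratic forms
\[
Q(x)=\sum_{j=1}^dx_j^2+\sum_{1\le i<j\le d}x_ix_j=\frac12\sum_{j=0}^dx_j^2,
\qquad
|t|_*^2=\sum_{j=0}^dt_j^2-\frac1k\Big(\sum_{j=0}^dt_j\Big)^2 .
\]
The matrices of $2Q$ and $|\cdot|_*^2$ are inverse to each other, and the first has determinant $k$. Write $v_d=\pi^{d/2}/\Gamma(d/2+1)$ for the volume of the Euclidean unit ball.

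By a \emph{kernel} we mean a probability density $\Lambda\in L_2(\bR^d)$ with mean zero and finite second moments. It is \emph{symmetric} if it is $S_k$-invariant. In that case $x_0,\ldots,x_d$ are exchangeable with sum zero, so
\begin{equation}\label{eq:moments}
\int Q\Lambda=\frac k2\int x_1^2\Lambda,\qquad
\frac12\int(t\cdot x)^2\Lambda=\frac{|t|_*^2}{d}\int Q\Lambda .
\end{equation}
Up to scale, the generalized Gabr-Rao kernel is $\Lambda_\opt=\phi/I_1$, where
\begin{equation}\label{eq:I}
\phi=(1-Q)^+,\qquad I_1=\int\phi=\frac{2^{d/2+1}v_d}{(d+2)\sqrt k},\qquad
I_2=\int\phi^2=\frac{4I_1}{d+4}.
\end{equation}
Since $Q\phi=\phi-\phi^2$, we have $\int Q\Lambda_\opt=1-I_2/I_1$.

We shall use the formula of Leonov and Shiryaev \cite{LS}. Arrange random variables in a table with $r$ rows, and call a partition $\nu$ of the cells \emph{indecomposable} if no proper nonempty set of rows is a union of blocks. The joint cumulant of the row products is the sum, over indecomposable $\nu$, of the products of the cumulants of the blocks.

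To use this in the frequency domain, attach a frequency to each cell. Put $H_\nu=\prod_{B\in\nu}H_{|B|}$ and $f_\nu=\prod_{B\in\nu}f_{|B|}$, and let $y_i$ be the sum of the frequencies in row $i$. Then
\begin{equation}\label{eq:rows}
\text{for indecomposable $\nu$, a uniform point of $H_\nu$ gives a uniform point $y$ of $H_r$.}
\end{equation}
Indeed, the character $e^{i\sum n_jy_j}$ is trivial on $H_\nu$ exactly when $n_j=n_{j'}$ for all rows $j,j'$ that meet a common block. By indecomposability, this means that all $n_j$ agree.

\section{The Case $k=3$}

The six symmetries of $C(t_1,t_2)$ say that it depends only on the three time points, up to order and translation. If the points are distinct, they can be written in exactly one way as $u,u-i,u-j$ with $0<i<j$. This suggests attaching a parameter to each pair $(i,j)$ and setting
\[
Y_u=\eps_u+\sum_{0<i<j\le K}\theta_{ij}\,\eps_{u-i}\eps_{u-j},
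\]
where the $\eps_u$ are independent standard normal variables. To first order in $\theta$, the cumulant of $Y_u,Y_{u-i},Y_{u-j}$ is $\theta_{ij}$. The display also resembles a regression on orthonormal regressors, so one expects that $N$ observations cannot determine $\theta_{ij}$ with variance below $1/N$. That is the variance of the sample cumulant.

Two things must be proved. The terms of higher order in $\theta$ must be negligible, and the likelihood must behave as in a regression although the regressors are not observed. The number of parameters grows like a power of $N$, and $\sum|\theta_{ij}|$ may diverge, so bounding terms one at a time will not suffice. We handle the first point in the frequency domain and the second by cancellation among random signs.

\section{The General Case}

Call a lag \emph{diagonal} if two of $t_0,\ldots,t_d$ coincide. The orbit of any other lag in $\bZ^d$ has $k!$ elements. It corresponds to a unique set $S=\{s_1<\cdots<s_d\}$ of positive integers, the distances from the last time point to the others. A function $\theta:\bZ^d\to\bR$ is \emph{admissible with range $K$} if it is $S_k$-invariant, vanishes on diagonal lags, and its value $\theta_S$ on the orbit $S$ vanishes when $s_d>K$. Put
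\[
\tilde\theta(\omega)=\sum_t\theta(t)e^{-it\cdot\omega},\qquad
\Theta(x)=\sum_S\theta_Se^{-i(s_1x_1+\cdots+s_dx_d)},\qquad \eta=\sup_x|\Theta(x)|.
\]

Given $\delta\in(0,1)$, fix a positive, even trigonometric polynomial $A(x)=\sum_{|j|\le p}a_je^{-ijx}$ with $(1-\delta)g\le A^2<g$. Define
\begin{equation}\label{eq:series}
Y_u=\eps_u+\sum_S\theta_S\prod_{j\in S}\eps_{u-j},\qquad
X^\theta_u=\sum_{|j|\le p}a_jY_{u+p-j}.
\end{equation}
Write $\cA(\omega)=\prod_{j=0}^dA(\omega_j)=\sum_tb(t)e^{-it\cdot\omega}$. The coefficients $b(t)$ are real and vanish for $|t|_\infty>2p$. With
\[
V=\int_{H_k}\prod_{j=0}^dg(\omega_j),\qquad V_A=\sum_tb(t)^2=\int_{H_k}\cA^2,
\]
we have $(1-\delta)^kV\le V_A\le V$.

\begin{lemma}\label{lem:spectra}
There are constants $\eta_0,c>0$, independent of $\theta$ and $K$, with the following property. If $\eta\le\eta_0$, then the law of $X^\theta$ is in $\cP$, and
\[
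\sup|f_2-A^2|\le c\eta^2,\qquad \sup|f-\cA\tilde\theta|\le c\eta^2 .
\]
Moreover $C(t)=0$ for $|t|_\infty>d(K+2p)$.
\end{lemma}

\begin{proof}
Assume $\eta\le1$ and expand $\cum(Y_{u_1},\ldots,Y_{u_r})$ by multilinearity. Choosing the nonlinear part of $Y$ in $j$ places gives a table with $j$ long rows, of $d$ cells each, and $r-j$ rows of one cell. Since $\eps$ is Gaussian, only pairings contribute. After summing over the sets $S$, an indecomposable pairing $\nu$ contributes
\[
\int_{H_\nu}e^{iu\cdot y}\prod_{\text{long rows}}\Theta(\text{frequencies of the row}).
\]
By \eqref{eq:rows}, this term has a spectrum, namely the conditional expectation of the product given $y$. That spectrum is bounded by $\eta^j$.

If $r\ge3$, indecomposability forces every single cell to be paired with a cell of a long row. Hence $r-j\le jd$, that is, $j\ge r/k$. There are at most $2^r(dr)!\le(kr)!$ terms, so $|f_r^Y|\le(kr)!\,\eta^{r/k}$.

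For $r=k$, the terms with $j=1$ match one long row with the $d$ single cells. Their sum is $\theta_S$ if $\{u_1,\ldots,u_k\}=\{u\}\cup(u-S)$ for some $u$, and it is zero if two of the times coincide. The other terms have $j\ge2$, so $f_k^Y=\tilde\theta+O(\eta^2)$. For $r=2$, the terms with $j=1$ sum to zero because $d\ge2$, so $f_2^Y=1+O(\eta^2)$.

The filter multiplies $f_r^Y$ by $\prod_jA(\omega_j)$. The stated bounds follow. So does membership in $\cP$, once $\eta$ is so small that $\eta^{1/k}\sup A\le c_0$ and $A^2+c\eta^2\le g$. Finally, $X^\theta$ is $(K+2p)$-dependent, so a cumulant vanishes if two consecutive time points are farther apart than $K+2p$.
\end{proof}

For the likelihood, consider vectors $w$ indexed by $1-K\le u\le N+2p$. Put $F_S(w)_u=\prod_{j\in S}w_{u-j}$ for $u\ge1$ and $F_S(w)_u=0$ for $u\le0$, and let
\[
F_\theta=\sum_S\theta_SF_S,\qquad \Psi_\theta(w)=w+F_\theta(w).
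\]
Let $P_\theta$ be the law of $\Psi_\theta(\eps)=(\eps_{1-K},\ldots,\eps_0,Y_1,\ldots,Y_{N+2p})$. The sample $X^\theta_1,\ldots,X^\theta_N$ is a fixed linear function of this vector, so it is enough to prove lower bounds for an observer of $\Psi_\theta(\eps)$. Below, $\Rightarrow$ denotes convergence in distribution.

\begin{lemma}\label{lem:lan}
Let $\theta$ and $\vartheta$ depend on $N$ and be admissible with range $K=o(N)$, and let $c>0$. Suppose that $\vartheta$ is nonrandom, $\sum_S|\vartheta_S|=O(N^{-c})$, and $N\sum_S\vartheta_S^2\to\rho^2<\infty$. Suppose also that either
\begin{itemize}
\item[(a)] $\theta$ is nonrandom and $\sum_S|\theta_S|=O(N^{-c})$; or
\item[(b)] the $\theta_S$ are symmetric random variables, independent of each other and of $\eps$, and $\sum_S\theta_S^2=O(N^{-c})$ with a nonrandom constant.
\end{itemize}
Then $\eps\cdot F_\vartheta(\eps)\Rightarrow\mathcal N(0,\rho^2)$, and
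\[
\log\frac{dP_{\theta+\vartheta}}{dP_\theta}\big(\Psi_\theta(\eps)\big)
=\eps\cdot F_\vartheta(\eps)-\frac{\rho^2}2+o_p(1).
\]
\end{lemma}

\begin{proof}
We first show that $F_{\theta+\vartheta}$ has Lipschitz constant $o_p(1)$ on the Euclidean ball of radius $\log N$ about $\eps$. With probability tending to one, $\max|\eps_u|\le\log N$; condition on such an $\eps$. Multiplying out gives
\[
F_S(\eps+x)=F_S(\eps)+\sum_{r=1}^d\Pi_{S,r}\,x^{\otimes r}.
\]
Here $\Pi_{S,r}$ is a sum of $\binom dr$ matrices, one for each $r$-element subset of $S$. Each has at most one nonzero entry in every row and column, and this entry is a product of $d-r$ of the $\eps_u$. Hence $\|\Pi_{S,r}\|\le(2\log N)^d$ in operator norm. The map $x\mapsto x^{\otimes r}$ has Lipschitz constant at most $r(\log N)^{r-1}$ on $|x|\le\log N$. It therefore suffices to bound $\|\sum_S\theta_S\Pi_{S,r}\|$, and the same norm for $\vartheta$, by a negative power of $N$.

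For $\vartheta$, and for $\theta$ in case (a), use the triangle inequality. In case (b), condition also on the $|\theta_S|$. For fixed $n_1\times n_2$ matrices $\Pi_j$ and independent random signs, \cite[Theorem 1.5]{Tropp} gives
\[
\Pr\Big(\big\|\sum_j\pm\Pi_j\big\|\ge a\Big)\le(n_1+n_2)\exp\Big(-\frac{a^2}{2\sum_j\|\Pi_j\|^2}\Big).
\]
In our case $n_1+n_2=O(N^d)$ and the sum of squared norms is $O(N^{-c}\log^{2d}N)$. Taking $a=N^{-c/4}$ proves the Lipschitz claim.

Next, call a random vector $x$ \emph{predictable} if $x_u$ depends only on $\theta$ and the $\eps_{u'}$ with $u'<u$. For predictable vectors and any constant $v\ge0$,
\begin{equation}\label{eq:mart}
|x|^2\to v\text{ in probability}\quad\text{implies}\quad \eps\cdot x\Rightarrow\mathcal N(0,v).
\end{equation}
To see this, replace $x_u$ by zero from the first index at which the running sum of squares exceeds $v+1$. With probability tending to one, nothing changes. Successive conditioning now gives $\E\exp(ia\,\eps\cdot x+a^2|x|^2/2)=1$ for real $a$, and bounded convergence gives \eqref{eq:mart}.

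For $u\ge1$, the variables $F_\vartheta(\eps)_u$ are $K$-dependent and have second moment $\sum_S\vartheta_S^2$. A polynomial $F$ of degree $d$ in Gaussian variables satisfies $\E F^4\le9^d(\E F^2)^2$ \cite[Chapter 5]{JansonBook}. Thus $|F_\vartheta(\eps)|^2$ has mean tending to $\rho^2$ and variance $O(K/N)$. By \eqref{eq:mart}, the first assertion follows.

The maps $\Psi_\theta$ are triangular bijections with Jacobian one. Define $x$ by $\Psi_{\theta+\vartheta}(\eps-x)=\Psi_\theta(\eps)$. Then the log-likelihood ratio equals $\eps\cdot x-|x|^2/2$, and $x$ is the unique solution of
\[
x=F_\vartheta(\eps)+F_{\theta+\vartheta}(\eps-x)-F_{\theta+\vartheta}(\eps).
\]
Induction on $u$ shows that $x$ is predictable. With probability tending to one, the right side is a contraction of the ball $|x|\le\log N$ into itself, so the solution lies in that ball. It follows that $|x-F_\vartheta(\eps)|\le o_p(1)|x|$, and hence $|x-F_\vartheta(\eps)|=o_p(1)$. Therefore $|x|^2\to\rho^2$ in probability, and \eqref{eq:mart} with $v=0$ gives $\eps\cdot(x-F_\vartheta(\eps))=o_p(1)$.
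\end{proof}

\section{Lag-Window Estimates}

Let the bandwidth $h$ be of exact order $N^{-c}$ with $0<c<1/d$. Put $D=\lceil h^{-1}\log N\rceil$ and $n=N-2D$. For $|t|_\infty\le D$, let $\widehat C(t)$ be the joint cumulant of the empirical distribution of the $n$ vectors $(X_{u+t_0},\ldots,X_{u+t_d})$, $D<u\le N-D$. Our estimates are
\begin{equation}\label{eq:fhat}
\hat f(\omega)=\sum_t\ell(t)\widehat C(t)e^{-it\cdot\omega},
\end{equation}
with weights of one of two kinds:
\begin{itemize}
\item[(i)] $\ell(t)=\lambda(ht)$, where $\lambda$ is continuous with compact support and $\lambda(0)=1$;
\item[(ii)] $\ell(t)=\lambda(ht)\chi(t/D)$, where $\lambda$ is the characteristic function of a kernel $\Lambda$.
\end{itemize}
The factor $\chi$ cuts off the window far beyond its natural scale. It is supported in $[-1,1]^d$ and is the characteristic function of a fixed Schwartz probability density $J$ that is a function of $Q$. For example, $\chi$ may be the normalized self-convolution of a smooth bump function of $|t|_*$ with small support.

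With $\|\ell\|^2=\sum_t|\ell(t)|^2$ and $e_j$ the unit vectors, both kinds of weights satisfy
\begin{equation}\label{eq:slow}
\|\ell\|^2\sim h^{-d}\int|\lambda|^2,\qquad \sum_t|\ell(t+e_j)-\ell(t)|^2=o(\|\ell\|^2).
\end{equation}
In case (i) this follows from uniform continuity. In case (ii), the functions $\lambda(x)\chi(x/(hD))$ are uniformly bounded and Lipschitz, are supported in cubes of side $O(\log N)$, and tend to $\lambda$ in $L_2$. Comparing sums with integrals again gives \eqref{eq:slow}. In this case $\int|\lambda|^2=(2\pi)^d\|\Lambda\|_{L_2}^2$.

The variance formulas below are of the classical form \cite{BR}. We need them uniformly over $\cP$, where cumulants need not be summable, so we derive them from the bounds on the spectra, in the manner of Bentkus \cite{Bentkus}. Let $\Delta_n(y)=\sum_{D<u\le N-D}e^{iuy}$, and let $\Phi_n=|\Delta_n|^2/n$ be the Fej\'er kernel.

\begin{lemma}\label{lem:linear}
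Uniformly over $\cP$ and the lags, $\widehat C(t)-C(t)=\xi(t)+\rem(t)$, where $\E\xi(t)=0$, $\E\rem(t)^2=O(N^{-2})$, and joint cumulants of order $r\ge2$ of the $\xi(t)$ are $O(N^{1-r})$. Moreover
\begin{equation}\label{eq:cov}
\Cov(\xi(t),\xi(t'))=\frac1n\sum_\nu\int_{H_\nu}e^{it\cdot\omega+it'\cdot\omega'}f_\nu\,\Phi_n(y).
\end{equation}
Here the table has two rows with frequencies $\omega_0,\ldots,\omega_d$ and $\omega'_0,\ldots,\omega'_d$, the row sums are $y$ and $-y$, and $\nu$ runs over the partitions in which every block meets both rows.
\end{lemma}

\begin{proof}
Neither $C$ nor $\widehat C$ depends on the mean, so take it to be zero. For nonempty $B\subset\{0,\ldots,d\}$, let $\hat\mu_B=n^{-1}\sum_u\prod_{j\in B}X_{u+t_j}$ and $\mu_B=\E\hat\mu_B$. By the Leonov-Shiryaev formula and \eqref{eq:rows}, a joint cumulant of $r\ge2$ such averages, with any sets and lags, is bounded by a constant times
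\[
n^{-r}\int_{H_r}\prod_{i=1}^r|\Delta_n(y_i)|\le n^{-r}\|\Delta_n\|_{L_{r/(r-1)}}^r=O(n^{1-r}).
\]
We used Young's convolution inequality and the bound $|\Delta_n(y)|\le\min(n,\pi/|y|)$ on $[-\pi,\pi]$. In particular, each finite moment norm of $\hat\mu_B-\mu_B$ is $O(n^{-1/2})$.

Now $\widehat C(t)$ is a fixed polynomial in the $\hat\mu_B$, and the $\mu_B$ are bounded over $\cP$. Let $\xi(t)$ be the linear term of its expansion about $(\mu_B)$. H\"older's inequality bounds the remainder, and only \eqref{eq:cov} is left.

Work with formal series in $a_0,\ldots,a_d$ modulo the squares $a_j^2$, and put $Z_u=(X_{u+t_j})_j$. The cumulant is the coefficient of $a_0\cdots a_d$ in $\log\E e^{a\cdot Z_u}$. Hence $\xi(t)$ is that coefficient in $n^{-1}\sum_ue^{a\cdot Z_u}/\E e^{a\cdot Z_u}$. For two such vectors $Z,Z'$,
\[
\frac{\E e^{a\cdot Z+a'\cdot Z'}}{\E e^{a\cdot Z}\,\E e^{a'\cdot Z'}}
\]
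is the exponential of the joint cumulant series with the terms involving only $Z$ or only $Z'$ removed. Its coefficient of $a_0\cdots a_da'_0\cdots a'_d$ is the sum of the products of cumulants over the partitions described in the lemma. Inserting the spectra and summing over the two time indices gives \eqref{eq:cov}.
\end{proof}

Fix $\omega^*\in H_k$ and a complex number $z$ with $|z|=1$. Let $m$ be the order of the stabilizer of $\omega^*$ in $\{\pm1\}\times S_k$, and put
\[
V_*=\frac m2(2\pi)^d\prod_{j=0}^dg(\omega_j^*),\qquad
\xi_*=\re\Big(\bar z\sum_t\ell(t)\xi(t)e^{-it\cdot\omega^*}\Big).
\]

\begin{lemma}\label{lem:var}
Uniformly over $\cP$,
\begin{align}
\sum_t|\ell(t)|^2\Var\xi(t)&=\frac{\|\ell\|^2}{N}\Big(\int_{\bT^k}\Phi_n(\omega_0+\cdots+\omega_d)\prod_{j=0}^df_2(\omega_j)+o(1)\Big),\label{eq:intvar}\\
\Var\xi_*&\le\frac{\|\ell\|^2}{N}\big((2\pi)^{-d}V_*+o(1)\big).\label{eq:ptvar}
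\end{align}
The integral in \eqref{eq:intvar} is at most $V+o(1)$.
\end{lemma}

\begin{proof}
Let $\E_\nu$ denote expectation under the probability density $\Phi_n(y)$ on $H_\nu$. Write $\omega=(\omega_1,\ldots,\omega_d)$ and $\omega'=(\omega'_1,\ldots,\omega'_d)$. Every block meets both rows, so before weighting each full row is uniform on $\bT^k$. Under $\E_\nu$, therefore, each of $\omega,\omega'$ is uniform and independent of $y$, and $y\to0$ in probability. There are two types of partition.
\begin{itemize}
\item If $\nu$ is not a pairing, some block has two primed cells. Then some $\omega'_j$ with $j\ge1$ is uniform and independent of the first row.
\item If $\nu$ is a pairing, then $\omega'_j=-\omega_{\sigma(j)}$ for all $j$ and some $\sigma\in S_k$.
\end{itemize}

The left side of \eqref{eq:intvar} equals $n^{-1}\|\ell\|^2\sum_\nu\E_\nu[\psi(\omega+\omega')f_\nu]$, where $\psi(x)=\|\ell\|^{-2}\sum_t|\ell(t)|^2e^{it\cdot x}$. We have $|\psi|\le1$. Summation by parts and \eqref{eq:slow} give $\sup_x|(1-e^{ix_j})\psi(x)|\to0$ for each $j$. Unless $\nu$ is the identity pairing, some coordinate of $\omega+\omega'$ is uniform under $\E_\nu$, so its term tends to zero. The identity pairing gives the integral in \eqref{eq:intvar}. The bound on that integral follows from $0\le f_2\le g$ and the continuity of $g$.

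For \eqref{eq:ptvar}, put $W(x)=\sum_t\ell(t)e^{it\cdot x}$. By \eqref{eq:cov},
\[
\Var\xi_*\le\frac1{4n}\sum_\nu\sum_{\iota,\iota'=\pm1}
\E_\nu\big|W(\iota\omega-\omega^*)\,W(\iota'\omega'-\omega^*)\,f_\nu\big|.
\]
By Parseval's identity, $\int|W|^2=\|\ell\|^2$ and $\int|1-e^{ix_j}|^2|W|^2=o(\|\ell\|^2)$. Choose $\delta_N\to0$ so slowly that $\int_{|x|>\delta_N}|W|^2=o(\|\ell\|^2)$ and $n\delta_N\to\infty$. By the Cauchy-Schwarz inequality, each expectation changes by $o(\|\ell\|^2)$ if it is restricted to the event that $y$ and both arguments of $W$ are within $\delta_N$ of zero.

If $\nu$ is not a pairing, this event has conditional probability $O(\delta_N)$ given the first row. Another use of Cauchy-Schwarz shows that the term is $o(\|\ell\|^2)$. For the pairing $\sigma$, the event is empty for large $N$ unless $\omega^*_j=-\iota\iota'\omega^*_{\sigma(j)}$ for all $j$. Exactly $2m$ triples $(\sigma,\iota,\iota')$ have this property, and each contributes at most $(\prod_jg(\omega^*_j)+o(1))\|\ell\|^2$.
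\end{proof}

\section{The Optimal Kernel}

We now estimate the component $\tau=\re(\bar zf(\omega^*))$ of the spectrum. If $-\omega^*$ is a permutation of $\omega^*$, then $f(\omega^*)$ is real, and in that case we take $z=1$. Regard $f$ as a periodic function on $\bR^d$, and define the seminorm
\[
[f]=\sup_{x\ne0}\frac{|f(\omega^*+x)-f(\omega^*)-\nabla f(\omega^*)\cdot x|}{Q(x)}.
\]
For $L>0$, let $\cT$ consist of the laws in $\cP$ for which $f$ is continuous, is differentiable at $\omega^*$, and has $[f]\le L$.

Fix $\alpha\in(0,1/2)$, and let $q$ be the upper $\alpha$-quantile of the standard normal law. For a real estimator $T=T(X_1,\ldots,X_N)$, put
\[
r_\alpha(T)=\inf\Big\{r:\ \sup_{P\in\cT}P(T-\tau>r)\le\alpha,\ \ \sup_{P\in\cT}P(T-\tau<-r)\le\alpha\Big\}.
\]
This is the least half-length of an interval centered at $T$ that misses $\tau$ on each side with probability at most $\alpha$.

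\begin{theorem}\label{thm:point}
Let $T_\opt=\re(\bar z\hat f(\omega^*))$, where $\hat f$ is the estimate \eqref{eq:fhat} with the kernel $\Lambda_\opt$ and
\[
h=\Big(\frac{q^2V_*}{L^2I_2N}\Big)^{1/(d+4)}.
\]
For every $k\ge3$ and every frequency $\omega^*$, as $N\to\infty$,
\[
\inf_Tr_\alpha(T)\sim r_\alpha(T_\opt)\sim Lh^2,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $T_\Lambda$ be defined like $T_\opt$, with the same $h$ and any kernel $\Lambda$. We show that
\begin{equation}\label{eq:upper}
r_\alpha(T_\Lambda)\le(1+o(1))\Big(Lh^2\int Q\Lambda+q\,\|\Lambda\|_{L_2}\sqrt{\frac{V_*}{Nh^d}}\Big).
\end{equation}
For $\Lambda_\opt$ the two terms are $Lh^2(1-I_2/I_1)$ and $Lh^2I_2/I_1$, whose sum is $Lh^2$.

We have $\ell(t)=\E e^{it\cdot U}$, where $U=hU_1+U_2/D$ and $U_1,U_2$ are independent with densities $\Lambda,J$. Modulo $2\pi$, the density of $U$ is a trigonometric polynomial, so
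\[
\sum_t\ell(t)C(t)e^{-it\cdot\omega^*}=\E f(\omega^*-U).
\]
Since $\E U=0$, this differs from $f(\omega^*)$ by at most $L\E Q(U)\sim Lh^2\int Q\Lambda$. The rest of the error of $T_\Lambda$ is $\xi_*$ plus a term whose $L_2$ norm is $O(D^d/N)=o(h^2)$, by Lemma~\ref{lem:linear}.

By \eqref{eq:ptvar}, $\Var\xi_*\le(1+o(1))V_*\|\Lambda\|_{L_2}^2/(Nh^d)$, which is of order $h^4$. The $r^{\text{th}}$ cumulant of $\xi_*/h^2$ is
\[
O(h^{-2r}D^{dr}N^{1-r})=O\big(N(h^2\log^dN)^r\big),
\]
which tends to zero for every $r>(d+4)/2$. Janson \cite{Janson} proved that a sequence of random variables converges to a possibly degenerate normal law, with the limiting mean and variance, if its means and variances converge and all cumulants of sufficiently high order tend to zero. Thus every sequence of laws in $\cT$ has a subsequence along which $\xi_*/h^2$ has a centered normal limit obeying the variance bound. Along this subsequence, any fixed multiple greater than one of the second factor in \eqref{eq:upper} leaves both tail probabilities eventually below $\alpha$. This proves \eqref{eq:upper}.

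\emph{Lower bound.} Fix $\delta$ and $A$ as in Section 4, and let $J_a(x)=a^{-d}J(x/a)$. As $a\to0$, the even function $\phi*J_a-\phi$ tends to zero uniformly on $\bR^d$. It also tends to zero with two derivatives on $\{Q\le1/2\}$, because $\phi$ is a polynomial on $\{Q<1\}$ and $J$ is a Schwartz function. For a small fixed $a$, the function $\varphi=(1-\delta)^k\phi*J_a$ therefore satisfies
\begin{equation}\label{eq:varphi}
|\varphi(x)-\varphi(0)|\le(1-\delta)Q(x),\qquad
\varphi(0)\ge(1-\delta)^{k+1},\qquad \int\varphi^2\le(1-\delta)^{2k}I_2 .
\end{equation}
It is an even, $S_k$-invariant Schwartz function, and $\check\varphi(t)=(2\pi)^{-d}\int\varphi(x)e^{it\cdot x}dx$ has compact support.

Let $\mathcal O$ be the orbit of $\omega^*$ under $\{\pm1\}\times S_k$; it has $2k!/m$ points. For $w\in\mathcal O$, put $z_w=z$ if $w$ is a permutation of $\omega^*$, and $z_w=\bar z$ otherwise. The function
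\[
G(t)=Lh^{d+2}\check\varphi(ht)\sum_{w\in\mathcal O}z_we^{it\cdot w}
\]
is real and $S_k$-invariant, and is supported where $|t|=O(1/h)$. By Poisson summation,
\begin{equation}\label{eq:bumps}
\tilde G(\omega)=\sum_tG(t)e^{-it\cdot\omega}
=Lh^2\sum_{w\in\mathcal O}\sum_{l\in\bZ^d}z_w\,\varphi\Big(\frac{\omega-w+2\pi l}h\Big).
\end{equation}
The term centered at $\omega^*$ has seminorm at most $(1-\delta)L$. The sum of the other terms is $O(h^2)$ everywhere, and is $O(h^3)$ with two derivatives on a fixed neighborhood of $\omega^*$. Its seminorm is therefore $o(1)$. Distinct terms are asymptotically orthogonal, so altogether
\begin{gather*}
[\tilde G]\le(1-\delta)L+o(1),\qquad \re(\bar z\tilde G(\omega^*))\sim Lh^2\varphi(0),\\
\sum_tG(t)^2\sim\frac{2k!}{m(2\pi)^d}L^2h^{d+4}\int\varphi^2 .
\end{gather*}

Let $\vartheta$ be zero on diagonal lags and equal to $G/\cA(\omega^*)$ elsewhere. It is admissible with range $O(1/h)$, and $\eta\le\sum_S|\vartheta_S|=O(h^2)$. By Lemma~\ref{lem:spectra}, the laws of $X^{\pm\vartheta}$ lie in $\cP$ for large $N$. Their spectra $f^\pm$ differ from $\pm\tilde G$ by three errors:
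\begin{itemize}
\item The error in Lemma~\ref{lem:spectra} is $O(h^4)$.
\item The $O(h^{1-d})$ omitted diagonal lags contribute $O(h^3)$.
\item The function $(\cA/\cA(\omega^*)-1)\tilde G$ is $O(h^3)$ by \eqref{eq:bumps}, because $\cA$ is Lipschitz and constant on $\mathcal O$.
\end{itemize}
Thus $f^\pm\mp\tilde G$ is a trigonometric polynomial of degree $O(1/h)$ and size $O(h^3)$. By Bernstein's inequality, its second derivatives are $O(h)$. Hence both laws lie in $\cT$ for large $N$, and their values of $\tau$ satisfy $\tau_\pm\sim\pm Lh^2\varphi(0)$.

Each nondiagonal orbit has $k!$ points. By the choice of $h$ and \eqref{eq:varphi},
\[
N\sum_S\vartheta_S^2\to\rho^2:=q^2\,\frac{\int\varphi^2}{I_2}\,\frac{\prod_jg(\omega_j^*)}{\cA(\omega^*)^2}\le(1-\delta)^kq^2 .
\]
Apply Lemma~\ref{lem:lan}(a) with base point $-\vartheta$ and increment $2\vartheta$. The two error probabilities of any test between $P_{-\vartheta}$ and $P_\vartheta$ have sum at least
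\[
\int\min(dP_{-\vartheta},dP_\vartheta)\to\E\min(1,e^{2\rho\Xi-2\rho^2})=2\Pr(\Xi>\rho)>2\alpha,
\]
where $\Xi$ is standard normal. If $r_\alpha(T)<(\tau_+-\tau_-)/2$, then comparing $T$ with $(\tau_++\tau_-)/2$ gives a test with both error probabilities at most $\alpha$. This is impossible for large $N$. Hence $\inf_Tr_\alpha(T)\ge((1-\delta)^{k+1}+o(1))Lh^2$, and we let $\delta\to0$.
\end{proof}

Theorem 3 of \cite{Berg} follows from this. A kernel satisfying its hypotheses has $\int Q\Lambda=\int Q\Lambda_\opt$ by \eqref{eq:moments}. If it also had $\|\Lambda\|_{L_2}<\|\Lambda_\opt\|_{L_2}$, then \eqref{eq:upper} would contradict the lower bound.

\section{The Optimal Lag-Window}

A different window is best when the whole spectrum is estimated. For $s,L>0$, let $\cS$ consist of the laws in $\cP$ with
\[
\sum_t|t|_*^{2s}C(t)^2\le L^2 .
\]
The risk of an estimator $\hat f$ with values in $L_2(\bT^d)$ is $R(\hat f)=\sup_{\cS}\E\int|\hat f-f|^2$, and $R_N$ denotes its infimum over all estimators. The lag-window
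\[
\lambda_s(t)=(1-|t|_*^s)^+
\]
has all the symmetries of $C$. Polar coordinates give
\begin{equation}\label{eq:lams}
\int\lambda_s=\frac{s\sqrt k\,v_d}{d+s},\qquad
\int\lambda_s(1-\lambda_s)=\frac{d}{d+2s}\int\lambda_s .
\end{equation}

\begin{theorem}\label{thm:global}
For every $k\ge3$ and $s>0$, as $N\to\infty$,
\[
R_N\sim\frac{d+2s}{d}\,L^2h^{2s},\qquad\text{where}\quad
h=\Big(\frac{ds\sqrt k\,v_d\,V}{(d+s)(d+2s)L^2N}\Big)^{1/(2s+d)} .
\]
The estimate \eqref{eq:fhat} with $\ell(t)=\lambda_s(ht)$ satisfies $R(\hat f)\sim R_N$.
\end{theorem}

\begin{proof}
By \eqref{eq:lams}, the bandwidth satisfies
\begin{equation}\label{eq:balance}
L^2h^{2s}=\frac V{Nh^d}\int\lambda_s(1-\lambda_s),
\end{equation}
and the asserted value of $R_N$ is $V(Nh^d)^{-1}\int\lambda_s$.

\emph{Upper bound.} By Lemma~\ref{lem:linear}, for any of our weights, the square root of $\E\int|\hat f-f|^2$ is within $O(\|\ell\|/N)$ of the square root of
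\begin{equation}\label{eq:mise}
\sum_t|1-\ell(t)|^2C(t)^2+\sum_t|\ell(t)|^2\Var\xi(t).
\end{equation}
For $\ell(t)=\lambda_s(ht)$, the first sum is at most $L^2h^{2s}$. By \eqref{eq:intvar}, the second is at most $(V+o(1))(Nh^d)^{-1}\int\lambda_s^2$. Now use \eqref{eq:balance}.

\emph{The prior.} Fix an integer $\kappa\ge2$, put $\delta=1/\kappa$, and choose $A$ as in Section 4. Let
\[
\beta_0(x)=(|x|_*^{-s}-1)^+,\qquad \beta=(1-\delta)\min(\kappa,\beta_0).
\]
Let $Z$ be $\kappa^{-1/2}$ times a sum of $\kappa$ independent random signs, and let the $Z_S$ be independent copies of $Z$. Define an admissible $\theta$ by
\[
\theta(t)=\sqrt{\beta(ht)/N}\;Z_S\qquad\text{for $t$ in the orbit $S$.}
\]
Its range is $O(1/h)$, and $\sum_S\theta_S^2=O(h^{2s})$ with a nonrandom constant.

We claim that $\eta\le h^s\log N$ with probability tending to one; the argument is that of Salem and Zygmund \cite{SZ}. At a fixed point, Hoeffding's inequality bounds the probability that $|\Theta|>\frac12h^s\log N$ by $4e^{-c\log^2N}$ for some $c>0$. Take a union bound over a grid of mesh $N^{-3}$. The gradient of $\Theta$ is $O(N^{3/2})$, so the error between grid points is $o(h^s)$, which proves the claim. On this event, Lemma~\ref{lem:spectra} puts the law of $X^\theta$ in $\cP$ and gives
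\begin{equation}\label{eq:rem}
\sum_t(C-b*\theta)(t)^2=O(h^{4s}\log^4N),\qquad \sum_t|t|_*^{2s}(C-b*\theta)(t)^2=o(1).
\end{equation}
The second bound follows from the first because both sequences are supported where $|t|=O(1/h)$.

Call $t$ \emph{separated} if $t_0,\ldots,t_d$ are more than $4p$ apart. The lags $t-j$ with $|j|_\infty\le2p$ are then nondiagonal, and their entries are all in the same relative order. Consequently they lie in distinct orbits, and
\[
\E(b*\theta)(t)^2=N^{-1}\sum_jb(j)^2\beta(h(t-j)).
\]
The sum $\sum_t|t|_*^{2s}(b*\theta)(t)^2$ has $O(h^{-d})$ terms, each of size $O(h^d)$, and only $O(h^{1-d})$ of them are not separated. Since $|x|_*^{2s}\beta_0=\lambda_s(1-\lambda_s)$, its mean is
\[
\frac{V_A}{Nh^{2s+d}}\int|x|_*^{2s}\beta(x)\,dx+o(1)\le(1-\delta)L^2+o(1).
\]
Each term is independent of all but a bounded number of the others, so the variance is $O(h^d)$. Hence, with prior probability tending to one, \eqref{eq:rem} holds and the law of $X^\theta$ lies in $\cS$.

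\emph{Reduction to one coefficient.} There is a constant $c_1$ such that $b*\theta$ always lies in the box of real sequences that are bounded by $c_1N^{-1/2}$ and vanish for $|t|_\infty>c_1/h$. Project the Fourier coefficients of any estimator onto this box. Their squared distance from $b*\theta$ does not increase, and it is now always $O(h^{2s})$. The exceptional values of $\theta$ therefore contribute $o(h^{2s})$ to the Bayes risk. Using \eqref{eq:rem}, the triangle inequality, and $R_N=O(h^{2s})$, we obtain
\begin{equation}\label{eq:bayes}
R_N\ge\sum_t\mathcal B_N(t)-o(h^{2s}),\qquad
\mathcal B_N(t)=\E\Var\big((b*\theta)(t)\mid\Psi_\theta(\eps)\big).
\end{equation}

\emph{The limit for one coefficient.} Write $\mmse(U)=\E\Var(U\mid U+\Xi)$, where $\Xi$ is standard normal and independent of $U$. Fix $x\in\bR^d$ with $0,x_1,\ldots,x_d$ distinct, and let $t=\lfloor x/h\rfloor$ coordinatewise. We show that
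\begin{equation}\label{eq:one}
\liminf_NN\mathcal B_N(t)\ge V_A\,\mmse\big(\sqrt{\beta(x)}\,Z\big).
\end{equation}
For large $N$ the lag $t$ is separated. Let $Z_j$ be the variable attached to the orbit of $t-j$, for $|j|_\infty\le2p$. Let $\theta'$ be $\theta$ with these finitely many coordinates set to zero. Revealing $\theta'$ can only lower the Bayes risk.

The vector $(Z_j)$ takes finitely many values $\zeta$, with probabilities $p_\zeta$. Put $\psi_N(\zeta)=\sum_jb(j)\sqrt{\beta(h(t-j))}\,\zeta_j$, which is the corresponding value of $\sqrt N(b*\theta)(t)$. Let $\mathcal L_N(\zeta)$ be the corresponding likelihood ratio $dP_\theta/dP_{\theta'}$, evaluated at $\Psi_{\theta'}(\eps)$. Then
\begin{equation}\label{eq:finite}
N\mathcal B_N(t)\ge\E\min_{a\in\bR}\sum_\zeta p_\zeta\,\mathcal L_N(\zeta)\,(a-\psi_N(\zeta))^2 .
\end{equation}
Lemma~\ref{lem:lan}(b) applies with base point $\theta'$, and $\eps\cdot F_\vartheta(\eps)$ is linear in $\vartheta$. By the Cram\'er-Wold device, jointly in $\zeta$,
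\[
\mathcal L_N(\zeta)\Rightarrow\exp\sum_j\Big(\sqrt{\beta(x)}\,\zeta_j\Xi_j-\tfrac12\beta(x)\zeta_j^2\Big),
\]
with independent standard normal $\Xi_j$.

The minimum in \eqref{eq:finite} is a nonnegative continuous function of the positive numbers $\mathcal L_N(\zeta)$ and the numbers $\psi_N(\zeta)$. So the lower limit of its expectation is at least the expectation of its limit. The latter is the Bayes risk for estimating $\sum_jb(j)\sqrt{\beta(x)}Z_j$ from the observations $\sqrt{\beta(x)}Z_j+\Xi_j$. The $Z_j$ remain independent given these observations, and \eqref{eq:one} follows.

\emph{Conclusion.} By \eqref{eq:bayes}, \eqref{eq:one} and Fatou's lemma,
\[
\liminf_NNh^dR_N\ge(1-\delta)^kV\int\mmse\big(\sqrt{\beta(x)}\,Z\big)\,dx .
\]
Now let $\kappa\to\infty$. For $x\ne0$, we have $\sqrt{\beta(x)}Z\Rightarrow\mathcal N(0,\beta_0(x))$, and this normal law has $\mmse$ equal to $\beta_0(x)/(1+\beta_0(x))=\lambda_s(x)$. The functional $\mmse$ is lower semicontinuous under convergence in distribution. Indeed,
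\[
\mmse(U)=\int_\bR\Big(m_2-\frac{m_1^2}{m_0}\Big)dy,\qquad
m_i(y)=(2\pi)^{-1/2}\E\big[U^ie^{-(y-U)^2/2}\big],
\]
and the nonnegative integrand converges pointwise. A last use of Fatou's lemma gives $\liminf_NNh^dR_N\ge V\int\lambda_s$.
\end{proof}

We can now measure exactly what is lost by using the kernels of Berg's theorem.

\begin{corollary}\label{cor}
Let $s=2$. If $\hat f$ is the estimate \eqref{eq:fhat} with any symmetric kernel and a bandwidth proportional to $N^{-1/(d+4)}$, then
\[
\lim_N\frac{R(\hat f)}{R_N}\ge E_k^{4/(k+3)},\qquad
E_k=\Big(\frac2{k+3}\Big)^{(k-1)/2}\,\Gamma\Big(\frac{k+3}2\Big)^2 .
\]
Equality holds for $\Lambda_\opt$ with its best bandwidth.
\end{corollary}

\begin{proof}
Put $\gamma=d^{-1}\int Q\Lambda$. We first show that
\begin{equation}\label{eq:kernelrisk}
R(\hat f)\sim\gamma^2L^2h^4+\frac V{Nh^d}\int|\lambda|^2 .
\end{equation}
With $U$ as in the proof of Theorem~\ref{thm:point}, \eqref{eq:moments} gives
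\[
|1-\ell(t)|\le\tfrac12\E(t\cdot U)^2=(\gamma+o(1))h^2|t|_*^2
\]
uniformly in $t$, with asymptotic equality for each fixed $t$. Together with \eqref{eq:mise} and \eqref{eq:intvar}, this gives the upper bound in \eqref{eq:kernelrisk}.

For the lower bound, let $t^0=K(1,2,\ldots,d)$. Let $\theta$ equal $\eta$ on the orbit of $t^0$ and vanish elsewhere, where $k!\,V|t^0|_*^4\eta^2=(1-\delta)L^2$. For large $K$, the sequence $b*\theta$ consists of $k!$ disjoint translates of $\eta b$. The error in Lemma~\ref{lem:spectra} has squared Sobolev norm $O(K^4\eta^4)=O(K^{-4})$. As $K\to\infty$, it follows that $\sum_t|t|_*^4C(t)^2\to(1-\delta)L^2V_A/V$ and $f_2\to A^2$ uniformly. For a large fixed $K$, the law lies in $\cS$ and $C$ has finite support. Evaluate \eqref{eq:mise} at this law and let $N\to\infty$, then $K\to\infty$, and then $\delta\to0$. This proves \eqref{eq:kernelrisk}.

The value of $R_N$ in Theorem~\ref{thm:global} is the minimum over $h$ of $L^2h^4+V(Nh^d)^{-1}\int\lambda_2^2$. By rescaling $h$, the minimum of the right side of \eqref{eq:kernelrisk} is this value multiplied by
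\[
\bigg(\frac{\gamma^{d/2}(2\pi)^d\|\Lambda\|_{L_2}^2}{\int\lambda_2^2}\bigg)^{4/(d+4)} .
\]
This expression is invariant under rescaling of $\Lambda$, so by Berg's theorem it is least for $\Lambda_\opt$. For that kernel, $\gamma=1/(d+4)$ and $\|\Lambda\|_{L_2}^2=I_2/I_1^2$. By \eqref{eq:I} and \eqref{eq:lams}, the fraction then equals $E_k$.
\end{proof}

Since $R_N$ is of order $N^{-4/(k+3)}$, the generalized Gabr-Rao kernel needs asymptotically $E_k$ times as many observations as $\lambda_2$ to reach the same risk. We have $E_3=4/3$, $E_4\approx1.69$, $E_5=9/4$ and $E_{11}\approx30.8$. By Stirling's formula, $\log E_k\sim\frac k2\log k$.

\section{Bivariate Examples}

Let $k=3$. At a frequency with trivial stabilizer, the shortest half-length in Theorem~\ref{thm:point} is asymptotic to
\[
\sqrt3\,\Big(\frac{\pi Lq^2\,g(\omega_1^*)g(\omega_2^*)g(\omega_1^*+\omega_2^*)}N\Big)^{1/3}.
\]
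At other frequencies this is multiplied by $m^{1/3}$; at the origin, $m=12$.

For Theorem~\ref{thm:global}, we have $|(x,y)|_*^2=\frac23(x^2-xy+y^2)$. Up to scale, the minimax lag-windows are therefore
\[
\big(1-(x^2-xy+y^2)^{s/2}\big)^+ .
\]
When $s=1$ this is the right cone, which appears in \cite{Berg,BP} as an ingredient of a flat-top window. When $s=2$ it is a paraboloid, and
\[
R_N\sim3\Big(\frac{\pi LV}{2\sqrt3\,N}\Big)^{2/3}.
\]

The paraboloid also beats the conical frustum of \cite{Berg,BP} whose flat top has half the radius of its base. Writing $r=|t|_*$, that window is $\lambda=\min(1,2(1-r)^+)$. It satisfies $|1-\lambda|\le r^2$, with equality at $r=1$. The proof of \eqref{eq:kernelrisk} applies with $\gamma=1$, if $K$ now grows with $N$ so that $h|t^0|_*\to1$. Since $\int\lambda^2=\frac{11}8\int\lambda_2^2$, the frustum needs $11/8$ times as many observations as the paraboloid when $s=2$.

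\section{Conclusions}

For every $k\ge3$, lag-window estimates are asymptotically minimax among all estimators in both problems considered here, and the best window depends on the problem. For intervals at one frequency under second-order smoothness, it is the generalized Gabr-Rao window. For integrated error under Sobolev smoothness, it is $(1-|t|_*^s)^+$. The two come from a dual pair of $S_k$-invariant quadratic forms, one on frequencies and one on lags. The optimal bandwidths depend on $L$, $s$ and $g$, and we have not addressed whether data-driven bandwidths can attain the same constants.

\end{document}
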